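# Bootstrap approximations with uniform relative error for Bayesian analysis of Geo/G/1 queues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior law of the equilibrium waiting time distribution of a Geo/G/1 queue. The arrival probability has a beta prior, and the service law has a Dirichlet process prior whose parameter β(·) has full support and finite mean. The known result for the proper Bayesian bootstrap is weak convergence of the waiting time generating function, on intervals limited by the exponential moments of β(·). We prove that the bootstrap can be coupled with the posterior so that, with probability tending to one, the overflow probabilities for *all* buffer sizes are simultaneously correct within a factor 1 ± ε. The generating functions are then uniformly close on any given bounded interval, even across their pole. A modified scheme attains the same accuracy with probability one. If Σ k log k β(k) < ∞, it needs O(log(1/ε)) draws on average. Its expected number of atoms then exceeds the minimum needed to approximate the service probabilities within ε by a term bounded in ε.

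*MSC:* 62F15; 62G09; 60K25; 65C05

*Keywords:* Dirichlet process; Bayesian bootstrap; Overflow rate; Relative error; Coupling; Renewal sequences

## 1. Introduction and preliminaries

Overflow probabilities in communication systems are very small, and they are needed for many buffer sizes at once. In the ATM example of Conti (2004) they range from about $10^{-4}$ to $10^{-18}$. A useful approximation of their posterior law should therefore control relative errors, uniformly in the buffer size.

We use the model of Conti (1999, 2004). Given the parameters, the inter-arrival times $T_i$ and the service times $S_i$ are independent, with
$$P(T_i=k)=\lambda(1-\lambda)^{k-1},\qquad P(S_i=k)=b(k),\qquad k\ge1 .$$
The data are $n\ge1$ pairs $(T_i,S_i)$. Put
$$B(s)=\sum_{k\ge1}b(k)s^k,\qquad A(s)=\frac{B(s)-1}{s-1}=\sum_{j\ge0}A_js^j,\qquad A_j=\sum_{k>j}b(k).$$
The load is $\rho=\lambda A(1)$. For $\rho<1$, the equilibrium waiting time has probability generating function (p.g.f.)
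$$W(s)=\sum_{j\ge0}w(j)s^j=\frac{1-\rho}{1-\lambda A(s)}, \tag{1}$$
and the overflow probability for a buffer of size $M$ is $Q(M)=\sum_{j>M}w(j)$.

When $B$ is entire and $b(1)<1$, the equation $\lambda A(z)=1$ has one positive root $z$, and $z>1$ exactly when $\rho<1$. In that case the renewal theorem gives $Q(M)\sim\theta(M)$ as $M\to\infty$, where
$$\theta(M)=\frac{1-\rho}{\lambda(z-1)A'(z)}\,z^{-M-1}. \tag{2}$$
This is the quantity that Conti (2004) uses for the overflow rate. For $\rho\ge1$ we set $W=w=0$ and $Q=\theta=1$.

The main result of Conti (2004), his Proposition 1, concerns the proper Bayesian bootstrap of Muliere and Secchi (1996). It states that the bootstrap p.g.f. $W_m^*$ converges weakly to $W$ in $C[0,r]$, for $1\le r<\bar\zeta$, where $\bar\zeta$ is the radius of convergence of the prior mean of $B$. Convergence in law of $\theta(M)$ is deduced for each fixed $M$.

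For $r>1$ that statement needs a different formulation. The event $1/A(r)<\lambda<1/A(1)$ has positive posterior probability, and on it $W$ has a pole in $(1,r)$. This pole is what governs overflow.

Related work deals mostly with the random measure itself, or with one functional.

- Weak convergence of the bootstrap measure was studied by Ishwaran and Zarepour (2002) and Muliere and Secchi (2003), and that of its means by Hjort and Ongaro (2005).
- Nguyen et al. (2020) bound the error in the induced law of the observations, and Catalano and Lavenant (2024) give Wasserstein bounds.
- Random truncations with almost sure absolute error are due to Muliere and Tardella (1998) and Arbel et al. (2019).
- Guglielmi et al. (2002) and Devroye and James (2011) treat perfect simulation of a Dirichlet mean with bounded support.

We know of no earlier result controlling the relative error of the whole waiting time distribution. Proposition 4 below shows that the couplings given by truncation cannot do so.

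The paper is organised as follows. Section 2 contains the two main results. Proposition 1 strengthens Conti's theorem, for the same bootstrap and the same priors, to convergence in relative error, with no restriction on $r$. Proposition 2 gives a scheme for which the error bound holds with probability one. Section 3 derives bounds for the overflow rate that are uniform in the buffer size. Section 4 contains comparisons and a lower bound, and Section 5 returns to the ATM example. Proofs are in Appendix A.

## 2. Prior specifications and relative approximations for W(·)

The priors are those of Conti (2004).

(P1) $b$ is a Dirichlet process with parameter $\beta(\cdot)$, where $\beta(k)>0$ for all $k\ge1$ and $\beta'=\sum k\beta(k)<\infty$. We write $\beta=\sum\beta(k)$.

(P2) $\lambda$ has a $\mathrm{Be}(\alpha_1,\alpha_2)$ law.

(P3) $\lambda$ and $b$ are independent.

From now on all probabilities are conditional on the data. Let
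$$a_k=\beta(k)+\#\{i:S_i=k\},\qquad a=n+\beta,\qquad \pi(k)=a_k/a.$$
Then $\lambda\sim\mathrm{Be}(\alpha_1+n,\alpha_2+\sum T_i-n)$, and $b=G/\sum_kG_k$, where the $G_k\sim\mathrm{Ga}(a_k,1)$ are independent of each other and of $\lambda$. The proper Bayesian bootstrap draws $m$ independent values from $\pi$, with counts $n_k^*$. It then returns $b_m^*=G^*/\sum_k G_k^*$, where, given the counts, the $G_k^*\sim\mathrm{Ga}(an_k^*/m,1)$ are independent. All of this is independent of $\lambda$.

We identify a sequence $g$ with its power series, put $\|g\|_\zeta=\sum|g_k|\zeta^k$, and let $\mathcal E$ be the class of entire $g$. Since
$$E\exp(-u\|G\|_\zeta)=\prod_k(1+u\zeta^k)^{-a_k}\to1\qquad(u\downarrow0),$$
we have $G\in\mathcal E$ a.s., even if $\bar\zeta=1$. If $\beta'$ were infinite, the product would vanish for all $\zeta>1$ and $u>0$, and (2) would be undefined. This is the criterion of Feigin and Tweedie (1989).

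Fix an integer $L\ge1$ and a real $r\ge1$. A tilde marks quantities computed from $(\lambda,\tilde b)$.

**Definition.** For $0<\varepsilon\le1$, a service law $\tilde b\in\mathcal E$ is *ε-close* to $b$ if:

(A) $\tilde\rho=\rho$, $\tilde z=z$, $\tilde\theta(M)=\theta(M)$ for every $M$, and $\tilde w(j)=w(j)$ for $j\le L$;

(B) $\|\tilde b-b\|_r\le\varepsilon$, and $\tilde W-W$ extends to a continuous function on $[0,r]$ bounded in absolute value by $\varepsilon$;

(C) $|\tilde w(j)-w(j)|\le\varepsilon w(j)$ for every $j\ge0$.

In (B), $W$ and $\tilde W$ are continued beyond $z$ by the ratio in (1). Property (C) implies
$$|\tilde Q(M)-Q(M)|\le\varepsilon Q(M)\qquad\text{for every }M\ge0, \tag{3}$$
and the same bound for the mean of any nonnegative function of the waiting time.

Our method is to absorb a change in the tail of $G$ into four coordinates, the *pivots* $\mathcal P=\{L+1,\dots,L+4\}$. Vectors in $\mathbb R^4$ are identified with sequences supported on $\mathcal P$. Put
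$$p_y(s)=s^{L+1}(s-1)^2(s-y)^2 .$$
Consider nonnegative $g,\tilde g\in\mathcal E$, indexed by $k\ge1$ and not concentrated at $1$. Write $z(g)$ for the root associated with $g/\sum g_k$. We call $g$ and $\tilde g$ *calibrated* if $\tilde g-g$ is divisible by $p_{z(g)}$ in $\mathcal E$.

Calibrated sequences have equal total mass, and $\tilde A-A$ is divisible by $s^{L+1}(s-1)(s-z)^2$. By (1) and (2), property (A) follows. In particular the relation is symmetric.

For $R\in\mathcal E$ vanishing on $k\le L$ and for $y>0$, let $c(R,y)\in\mathbb R^4$ be the unique vector such that $p_y$ divides $R-c(R,y)$. It is given by Hermite interpolation of $s^{-L-1}R(s)$, so it is linear in $R$ and smooth in $y$.

**Lemma 1.** (i) *If $\zeta\ge2\max(1,y)$, then*
$$\|R-c(R,y)\|_\zeta\le81\|R\|_\zeta,\qquad |c(R,y)|_\infty\le82\|R\|_\zeta .$$

(ii) *Let $h,\tilde h\in\mathcal E$ be nonnegative, zero on $\mathcal P$, and equal on $k\le L$. Put $R=\tilde h-h$ and, for $x\in(0,\infty)^4$,*
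$$\Phi(x)=x-c(R,z(h+x)),\qquad\tilde\Phi(x)=x+c(R,z(\tilde h+x)).$$
*Then $\Phi$ is a bijection from $\{x>0:\Phi(x)>0\}$ onto $\{x>0:\tilde\Phi(x)>0\}$, with inverse $\tilde\Phi$, and it preserves Lebesgue measure. On the first set, $h+x$ and $\tilde h+\Phi(x)$ are calibrated.*

**Proof.** See Appendix A.

The next lemma turns calibration into a relative error bound. Put
$$q=\frac\lambda{1-\lambda},\qquad f_j=qA_jz^j\ \ (j\ge1),\qquad\sigma=\sum j^2f_j,\qquad\kappa=\lambda A_1 .$$
Since $\lambda A(z)=1$, the $f_j$ sum to one, $\sigma\ge1$, and $z\le1/\kappa$.

**Lemma 2.** *Let $b,\tilde b$ be calibrated probability laws and let $\zeta\ge2\max(r,1/\kappa)$. If*
$$\|\tilde b-b\|_\zeta\le\varepsilon\kappa^4\sigma^{-8}/32,$$
*then $\tilde b$ is ε-close to $b$.*

**Proof.** See Appendix A.

To use Lemma 1 we represent the pivots as uniform on a random box, by the auxiliary variable method of Damien et al. (1999). For $k\in\mathcal P$, draw independent $X_k^0\sim\mathrm{Ga}(a_k,1)$ and uniform $U_{k1},U_{k2},U_{k3}$, and set
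$$x_k^-=X_k^0U_{k1}^{1/a_k},\qquad x_k^+=\min\{X_k^0/U_{k2},\ X_k^0-\log U_{k3}\},\qquad I=\prod_{k\in\mathcal P}(x_k^-,x_k^+).$$
The gamma density is proportional to $x^{a_k}\cdot x^{-1}\cdot e^{-x}$. Hence, given $U_{k1}(X_k^0)^{a_k}$, $U_{k2}/X_k^0$ and $U_{k3}e^{-X_k^0}$, the variable $X_k^0$ is uniform on $(x_k^-,x_k^+)$. A uniform point of $I$ therefore has the law of $(G_k)_{k\in\mathcal P}$. Define
$$\delta=\tfrac18\min_{k\in\mathcal P}\min\{1,x_k^-,x_k^+-x_k^-\},\qquad\kappa_0=\frac{\lambda\delta}{G_1+\delta},\qquad\zeta=2\max(r,1/\kappa_0), \tag{4}$$
and let $I^+=\prod(x_k^--\delta,x_k^++\delta)$. Every nonnegative $g\in\mathcal E$ with $g_1=G_1$ and with pivots in $I^+$ satisfies
$$\sum_{k\ge2}g_k\ge\delta,\qquad\kappa(g)\ge\kappa_0,\qquad z(g)\le\zeta/2. \tag{5}$$

**Proposition 1.** *Assume* P1–P3, *and fix $L$ and $r$. There are couplings of $(\lambda,b_m^*)$ with $(\lambda,b)$, having the same $\lambda$, such that for every $\varepsilon\in(0,1]$*
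$$\lim_{m\to\infty}P(b_m^*\text{ is ε-close to }b)=1 .$$

**Proof.** See Appendix A.

For $r=1$, property (B) gives weak convergence in $C[0,1]$. For any $r>1$, it gives $\sup_{[0,r]}|W_m^*-W|\to0$ in probability, because the two poles cancel. Proposition 1 asserts no rate. Its probability is also less than one for every $m$ and every coupling: with probability $\pi(1)^m$ the bootstrap is concentrated at $1$, and then it has no overflow at all.

We now describe a scheme without an exceptional event, which we call the *calibrated bootstrap*. Put
$$\mathcal D=\{k\notin\mathcal P:k\le L\text{ or }a_k>1\},$$
a finite set, and let $\mathcal R$ be the complement of $\mathcal D\cup\mathcal P$. On $\mathcal R$ we have $a_k=\beta(k)\le1$.

Let $\Pi$ be a Poisson process on $\mathcal R\times(0,\infty)$ with intensity $\beta(k)\,d\xi$, and let $\xi_k$ be its lowest point on line $k$. If $\Psi_\alpha$ is the $\mathrm{Ga}(\alpha,1)$ distribution function, the variables
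$$G_k=\Psi_{\beta(k)}^{-1}\big(e^{-\beta(k)\xi_k}\big),\qquad k\in\mathcal R,$$
have the required independent gamma laws. With $\ell=\log(2\zeta)$, put
$$\mathcal R_t=\{k\in\mathcal R:\xi_k\le k\ell+t\},$$
and let $R^{(t)}$ be the restriction of $G$ to $\mathcal R\setminus\mathcal R_t$.

Only finitely many points of $\Pi$ are ever generated. Those with $\xi\le k\ell$ come from a Poisson$(\beta'\ell)$ number of draws from the size-biased law $k\beta(k)/\beta'$, each with a uniform height in $(0,k\ell)$. As $t$ grows, further points arrive at rate $\beta$, with labels drawn from $\beta(\cdot)/\beta$. Labels outside $\mathcal R$ are discarded. We call both kinds of draws *prior draws*.

*Step 1:* Generate $\lambda$, $(G_k)_{k\in\mathcal D}$ and $I$, and compute (4).

*Step 2:* Generate $\mathcal R_0$ and put
$$K=\max(\mathcal D\cup\mathcal P\cup\mathcal R_0),\qquad\sigma_0=K^2+\frac1\delta,\qquad\tau=\log\frac{224\,\sigma_0^8}{\varepsilon\delta\kappa_0^4}.$$
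Generate $\mathcal R_\tau$, and let $h$ be the restriction of $G$ to $\mathcal D\cup\mathcal R_\tau$.

*Step 3:* Draw $Y$ uniformly on $I^+$, and compute $y=z(h+Y)$.

*Step 4:* For $t=\tau,\tau+1,\dots$, extend the same realization of $\Pi$ as needed and compute
$$X_t=Y-c(R^{(\tau)}-R^{(t)},y).$$
Stop when the sup-norm distance from $X_t$ to $\partial I$ exceeds $7e^{-t}$.

*Step 5:* If $X_t\notin I$, return to Step 3. Otherwise output $\lambda$ and the normalization $b^\circ$ of $h+Y$.

Step 4 is a polynomial division, since $R^{(\tau)}-R^{(t)}$ has finite support. We work in the real-number model. Elementary functions, standard variates, prior draws, gamma quantiles and the positive root of a polynomial are taken as exact. The numbers $\beta(k),\beta,\beta'$ and the set $\{k:\beta(k)>1\}$ are known.

Several ingredients have precedents. Locating all the large terms first is the record-breaker idea of Blanchet et al. (2017). Deciding a rejection step by successive refinement goes back to the series method (Devroye, 1986); see also Blanchet and Zhang (2020). Hiding a small shift inside a uniform variable underlies the multishift coupler of Wilson (2000). Approximations that reproduce the asymptote (2) are classical for fixed parameters (Tijms, 1986). Here the shift depends nonlinearly on the point shifted, and Lemma 1 is what keeps the posterior law intact.

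Let $d$ be the number of distinct $S_i$, let $N=\sum_i(S_i+T_i)$, and put
$$\varphi(t)=\sum_{k\ge1}\big(1-e^{-\beta(k)t}\big).$$

**Proposition 2.** *Assume* P1–P3, *and fix $L$, $r$ and $\varepsilon\in(0,1]$.*

(i) *The calibrated bootstrap terminates a.s. On the same probability space there is a $b$ such that $(\lambda,b)$ has the posterior law and $b^\circ$ is ε-close to $b$ with probability one.*

(ii) *Suppose also that $\sum k\log k\,\beta(k)<\infty$. Then there is a constant $C$, depending only on $L$ and the priors, such that*
$$E(\text{number of prior draws})\le\beta\log(1/\varepsilon)+C\log(rN),$$
$$E|\operatorname{supp}b^\circ|\le\varphi(\log(1/\varepsilon))+d+C\log(rN).$$
*Apart from a bounded number of variates for each prior draw, at most $d+C$ further variates are used on average.*

**Proof.** See Appendix A.

## 3. Applications to the posterior distribution of the overflow rate

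We can now treat the overflow probability $Q(M)$ itself, for all $M$ together. Let $H_M$ and $u_M$ be its posterior distribution and quantile functions, and let $\tilde H_M$ and $\tilde u_M$ be those of an approximation. Put
$$\omega(\varepsilon)=\sup_{y>0}P\big((1-\varepsilon)y\le\lambda\le y\big).$$
Since $\log\lambda$ has a density, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. If some $T_i\ge2$, the density is bounded and $\omega(\varepsilon)=O(\varepsilon)$.

**Proposition 3.** *Assume* P1–P3. *Let $\varepsilon<1$, and suppose that $\tilde b$ is ε-close to $b$ with probability at least $1-p$. Then:*

(i) $\displaystyle\sup_{M\ge0}\sup_x|\tilde H_M(x)-H_M(x)|\le p+\omega(\varepsilon)$;

(ii) $(1-\varepsilon)u_M(y-p)\le\tilde u_M(y)\le(1+\varepsilon)u_M(y+p)$ *for all $M$ and all $p<y<1-p$;*

(iii) *the laws of the sequences $(\tilde\theta(M))_{M\ge0}$ and $(\theta(M))_{M\ge0}$ are within $p$ in total variation.*

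**Proof.** See Appendix A.

For the proper Bayesian bootstrap, Proposition 1 shows that the distances in (i) and (iii) tend to zero. For the calibrated bootstrap $p=0$. Its posterior quantiles of $Q(M)$ are thus correct within a factor $1\pm\varepsilon$, at every level and every buffer size, and its draws of $\theta$ have no approximation error. By (3), dividing the lower and upper limits of a simultaneous credible band for $M\mapsto Q^\circ(M)$ by $1+\varepsilon$ and $1-\varepsilon$ gives a band with at least the same posterior content.

## 4. Discussion and remarks on different approximations

The scheme of Muliere and Tardella (1998) uses about $(n+\beta)\log(1/\varepsilon)$ terms. One can also generate the observed atoms separately and truncate only the prior part, as in Vashishtha and Maillard (2026). The number of prior terms needed for absolute error $\varepsilon$ then has the same leading order as in Proposition 2. Such truncations are built from $b$ without reference to $\lambda$, and this rules out any uniform relative bound under their natural coupling.

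**Proposition 4.** *Assume* P1–P3. *Let $\tilde b$ have finite support, and let $\lambda$ be independent of the pair $(b,\tilde b)$. Then, a.s. on $\{\rho<1\}$, the ratio $\tilde Q(M)/Q(M)$ tends to $0$ or to $\infty$ as $M\to\infty$.*

**Proof.** See Appendix A.

The leading term of the support bound in Proposition 2 cannot be reduced, even if only the first half of (B) is required.

**Proposition 5.** *Assume* P1–P3 *and $0<\varepsilon\le1$. If $\sup_k|\tilde b(k)-b(k)|\le\varepsilon$ a.s. under some coupling, then*
$$E|\operatorname{supp}\tilde b|\ge\varphi(\log(1/\varepsilon))-d-\beta(2+\log a).$$

**Proof.** See Appendix A.

We have not optimized the constants. In particular, $C$ is large when the prior masses of the pivots are small. The choice $L=1$ already gives (B), (C) and all the identities for $\theta$.

## 5. The ATM example

Conti (2004) has $n=5328$, $d=19$ and $\beta(k)=115e^{-2.1}2.1^k/k!$, so that $\beta\approx100.9$. Conditioning on the bootstrap counts gives the standard identity
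$$\operatorname{Var}b_m^*(k)=(1+a/m)\operatorname{Var}b(k).$$
With the value $m=25$ used there, the factor is about $218$. Thus $m$ must be much larger than $n$ before even these variances are accurate.

For the calibrated bootstrap, the size-biased law is that of $1+\mathrm{Poisson}(2.1)$, and the moment condition of Proposition 2(ii) holds. If $k_t$ is the largest $k$ with $t\beta(k)\ge1$, then $\varphi(t)=k_t+O(1)$, and Stirling's formula gives $k_t\sim\log t/\log\log t$. By Propositions 2 and 5, as $\varepsilon\to0$,
$$E|\operatorname{supp}b^\circ|\sim\frac{\log\log(1/\varepsilon)}{\log\log\log(1/\varepsilon)},$$
and no scheme that is a.s. ε-close does asymptotically better. These are analytical statements; we report no numerical experiment.

## Appendix A

**Proof of Lemma 1.** (i) For $\phi\in\mathcal E$ and $0\le x\le\zeta/2$, termwise division gives
$$\Big\|\frac{\phi(s)-\phi(x)}{s-x}\Big\|_\zeta\le\sum_j|\phi_j|\frac{\zeta^j-x^j}{\zeta-x}\le\frac2\zeta\|\phi\|_\zeta. \tag{6}$$
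Apply this four times to $s^{-L-1}R(s)$, with $x=1,1,y,y$. The norm is submultiplicative, and $\|(s-1)^2(s-y)^2\|_\zeta\le(3\zeta/2)^4$. Hence $\|R-c\|_\zeta\le3^4\|R\|_\zeta$. The bound on $c$ follows by the triangle inequality.

(ii) We have
$$(\tilde h+\Phi(x))-(h+x)=R-c(R,z(h+x)).$$
So, when $x$ and $\Phi(x)$ are positive, the two sequences are calibrated and have the same root. This gives $\tilde\Phi(\Phi(x))=x$. The symmetric argument gives the other composition.

It remains to compute the Jacobian. Put $\psi_k(s)=\lambda(1+s+\dots+s^{k-1})-1$. The root $z=z(h+x)$ solves $\sum_k(h+x)_k\psi_k(z)=0$, and the left side has positive derivative in $z$. Hence $z$ is smooth in $x$, and $\nabla z$ is proportional to $(\psi_k(z))_{k\in\mathcal P}$.

Write $c(y)=c(R,y)$ and $\phi=R-c(y)$. Since $\phi(1)=0$, we have $\sum\phi_k\psi_k(s)=\lambda\phi(s)/(s-1)$. This function is divisible by $(s-y)^2$, also when $y=1$. Thus, for every $y>0$,
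$$\sum_{k\in\mathcal P}c_k(y)\psi_k(y)=\sum_kR_k\psi_k(y),\qquad\sum_{k\in\mathcal P}c_k(y)\psi_k'(y)=\sum_kR_k\psi_k'(y).$$
Differentiate the first identity and subtract the second. This gives $\sum_{k\in\mathcal P}c_k'(y)\psi_k(y)=0$. Therefore
$$\det D\Phi=\det\big(\mathrm{Id}-c'(z)\nabla z^{\mathsf T}\big)=1-\nabla z\cdot c'(z)=1.\qquad\square$$

**Proof of Lemma 2.** Property (A) follows from calibration. Put $\eta=\|\tilde b-b\|_\zeta$, so that $\|\tilde b-b\|_r\le\eta\le\varepsilon$. If $\rho\ge1$ there is nothing more to prove. Assume $\rho<1$, so that $z>1$ and $\kappa\le f_1\le1$.

By (6) and $2/\zeta\le\kappa$,
$$\|\tilde A-A\|_\zeta\le\eta,\qquad\|(\tilde A-A)/(s-z)^2\|_\zeta\le\kappa^3\eta .$$
For real $s\ge0$ we have $|1-\lambda A(s)|=\lambda|A(z)-A(s)|\ge\kappa|s-z|$. The same holds for $\tilde A$, because $\tilde A_1=A_1$. Hence
$$\tilde W-W=\frac{(1-\rho)\lambda(\tilde A-A)}{(1-\lambda A)(1-\lambda\tilde A)}$$
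has a removable singularity at $z$ and is bounded by $\eta$ on $[0,r]$. This proves (B).

For (C), put $F(s)=\sum f_js^j$ and $V=1/(1-F)=\sum v_js^j$, and define $\tilde F$ and $\tilde V$ likewise. Since $1-\lambda A(zs)=(1-\lambda)(1-F(s))$,
$$w(j)=\frac{1-\rho}{1-\lambda}z^{-j}v_j,\qquad\tilde w(j)=\frac{1-\rho}{1-\lambda}z^{-j}\tilde v_j .$$
It suffices to compare $\tilde v_j$ with $v_j$. As $(v_j)$ is a renewal sequence,
$$0<v_j\le1,\qquad v_iv_j\le v_{i+j},\qquad v_1=f_1. \tag{7}$$

We first bound its variation. Let $\bar F=(1-F)/(1-s)$ and $Z=(1-s)V=1/\bar F$. We have $1\le\bar F(1)\le\sigma$, and $|\bar F'|\le\sigma/2$ on the closed unit disc. On the unit circle, $\operatorname{Re}(1-F(s))\ge f_1|1-s|^2/2$. Hence, on that circle,
$$|\bar F(s)|\ge\max\Big\{\frac{f_1|1-s|}2,\ 1-\frac{\sigma|1-s|}2\Big\}\ge\frac{f_1}{f_1+\sigma}\ge\frac\kappa{2\sigma}.$$
Inside the disc $|F|<1$, so $\bar F$ has no zero there. Thus $Z$ is analytic on a neighbourhood of the closed disc, and $|Z'|\le\Lambda:=2\sigma^3/\kappa^2$ on the circle. Parseval's identity and the Cauchy–Schwarz inequality give
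$$\|Z\|_1\le1+\Lambda\Big(\sum_{i\ge1}i^{-2}\Big)^{1/2}\le2\Lambda,\qquad\sum_{i>j}|Z_i|\le\frac\Lambda{\sqrt j}\quad(j\ge1).$$
Since $v_j=Z(1)-\sum_{i>j}Z_i$ and $Z(1)\ge1/\sigma$, we obtain
$$v_j\ge\frac1{2\sigma}\qquad\text{for }j\ge J:=4\sigma^2\Lambda^2=16\sigma^8\kappa^{-4}. \tag{8}$$

Now put $\Delta=\tilde F-F$. Then $\Delta_0=0$ and $\Delta(1)=0$. For $j\ge1$,
$$|\Delta_j|f_1^{-j}=q^{1-j}A_1^{-j}|\tilde A_j-A_j|\le\kappa^{-j}|\tilde A_j-A_j| .$$
Hence $\sum_j2^jf_1^{-j}|\Delta_j|\le\|\tilde A-A\|_\zeta\le\eta$.

Let $D=V\Delta$. By (7), $v_{j-i}\le f_1^{-i}v_j$, so $|D_j|\le\eta v_j$. Also $D=Z\cdot\Delta/(1-s)$, and $\Delta(1)=0$ gives $\|\Delta/(1-s)\|_1\le\sum j|\Delta_j|\le\eta$. So $\|D\|_1\le2\Lambda\eta$. It follows that
$$\sum_{i=1}^j|D_i|v_{j-i}\le J\eta\,v_j\qquad\text{for all }j. \tag{9}$$
Indeed, for $j<J$ each term is at most $\eta v_j$, by (7). For $j\ge J$, the sum is at most $2\Lambda\eta\le4\sigma\Lambda\eta v_j\le J\eta v_j$, by (8).

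By hypothesis $\gamma:=J\eta\le\varepsilon/2$. The identity $\tilde V=V+D\tilde V$, inequality (9) and induction on $j$ give $\tilde v_j\le v_j/(1-\gamma)$. Applying (9) once more,
$$|\tilde v_j-v_j|\le\frac\gamma{1-\gamma}v_j\le\varepsilon v_j.\qquad\square$$

**Proof of Proposition 1.** For $u_k\ge0$, Jensen's inequality gives
$$Ee^{-\sum u_kG_k^*}=\Big(\sum_k\pi(k)(1+u_k)^{-a/m}\Big)^m\ge\prod_k(1+u_k)^{-a_k}=Ee^{-\sum u_kG_k}.$$
Fix $x\ge1$ and take $u_k=x^k\mathbf 1(k>k_0)$. By P1, the product tends to one as $k_0\to\infty$. Hence
$$\sum_{k>k_0}(G_k+G_k^*)x^k\to0\quad\text{in probability, uniformly in }m. \tag{10}$$

For each $k$, $an_k^*/m\to a_k>0$ in probability, and gamma densities are $L^1$-continuous in the shape parameter. We can therefore choose $k_m\to\infty$ so slowly that the expected total variation distance between the law of $(G_k^*)_{k\le k_m}$ given the counts and the law of $(G_k)_{k\le k_m}$ tends to zero. We may assume $k_m\ge L+4$.

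Let $G'$ agree with $G$ up to $k_m$, and beyond $k_m$ with a copy of $G^*$ independent of $(\lambda,G,I)$. Given the counts, the two blocks of $G^*$ are independent. So the laws of $G'$ and $G^*$ are at total variation distance $o(1)$.

Write $G=h+X$ and $G'=\tilde h+X$, where $X$ is the pivot vector. Given $\mathcal G=\sigma(\lambda,I,h,\tilde h)$, $X$ is uniform on $I$. Put $R=\tilde h-h$ and $u=82\|R\|_\zeta/\delta$. The law of $(\zeta,\delta)$ does not depend on $m$, and $\|R\|_x$ increases with $x$. So (10) gives $u\to0$ in probability.

Suppose $u\le1$. By (5) and Lemma 1, $\Phi$ is injective and measure preserving on $I$, and it moves each point by at most $u\delta$. Given $\mathcal G$, $\Phi(X)$ is thus uniform on a set with the same volume as $I$. Every side of $I$ has length at least $8\delta$, so
$$P(\Phi(X)\notin I\mid\mathcal G)\le4\cdot\frac{2u\delta}{8\delta}=u .$$
By maximal coupling there is an $X'$, uniform on $I$ given $\mathcal G$, with $P(X'\ne\Phi(X)\mid\mathcal G)\le u$. When $u>1$, take $X'=X$.

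The sequence $G''=\tilde h+X'$ has the law of $G'$ and is independent of $\lambda$. With probability tending to one, it is calibrated with $G$ and satisfies $\|G''-G\|_\zeta\le81\|R\|_\zeta$. The variables $\kappa$, $\sigma$ and $\sum G_k$ are a.s. positive and finite, and their laws do not depend on $m$. By Lemma 2, the normalization of $G''$ is ε-close to $b$ with probability tending to one.

Finally, generate $G^*$ from $G''$ by the kernel of a maximal coupling of their laws. Then $G^*$ is independent of $\lambda$, and $P(G^*\ne G'')\to0$. $\square$

**Proof of Proposition 2.** *The remainder.* Let $0<\alpha\le1$ and $0<x\le1$, and let $U$ be uniform. Jensen's inequality and $\Gamma(1+\alpha)\le1$ give
$$\Psi_\alpha(x)=\frac{x^\alpha}{\Gamma(1+\alpha)}Ee^{-xU^{1/\alpha}}\ge x^\alpha e^{-x\alpha/(1+\alpha)}\ge(x/e)^\alpha .$$
Hence $G_k\le e^{1-\xi_k}$ whenever $k\in\mathcal R$ and $\xi_k\ge1$. For $t\ge0$ and $k\in\mathcal R\setminus\mathcal R_t$, this gives $G_k\le e^{1-t}(2\zeta)^{-k}$. All such $k$ are at least $6$, so
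$$\|R^{(t)}\|_\zeta\le e^{1-t}/32,\qquad82\|R^{(t)}\|_\zeta\le7e^{-t}. \tag{11}$$
Also $\tau<\infty$ a.s., and $7e^{-\tau}\le\delta/32$.

*The law of the draw.* Let $\mathcal G$ be generated by Step 1 and the whole of $\Pi$. Apply Lemma 1 with $\tilde h=h+R^{(\tau)}$. By (5) and (11), both $\Phi$ and $\tilde\Phi$ move points of $I^+$ by less than $\delta$. Since $x_k^-\ge8\delta$, their images are positive. Thus $\Phi$ is injective and measure preserving on $I^+$. Moreover $\tilde\Phi(I)\subset I^+$, so $I\subset\Phi(I^+)$.

By linearity of $c$ and (11), $|X_t-\Phi(Y)|_\infty\le7e^{-t}$. So when Step 4 stops, it has decided correctly whether $\Phi(Y)\in I$.

If it has not stopped at time $\tau+j$, then $\Phi(Y)$ is within $14e^{-\tau-j}\le\delta e^{-j}$ of $\partial I$. Every side of $I^+$ has length at least $10\delta$. The set of such points therefore has volume at most $1.6e^{-j}\operatorname{vol}(I^+)$, and the event has conditional probability at most $1.6e^{-j}$. Given $\mathcal G$, each proposal thus needs on average fewer than three units of time beyond $\tau$.

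Given $\mathcal G$, proposals are accepted independently with probability
$$\operatorname{vol}(I)/\operatorname{vol}(I^+)\ge(4/5)^4>2/5 .$$
So the scheme terminates a.s. If $t^*$ is the largest time explored, Wald's identity gives
$$E(t^*-\tau\mid\mathcal G)\le7.5. \tag{12}$$

For the accepted $Y$, the point $\Phi(Y)$ is uniform on $I$ given $\mathcal G$. Complete $G$ by setting $G=\tilde h+\Phi(Y)$, and let $b$ be its normalization. Then $(\lambda,b)$ has the posterior law.

*Accuracy.* By Lemma 1, $b^\circ$ and $b$ are calibrated. By (5) and (11),
$$\|b^\circ-b\|_\zeta\le7e^{-\tau}/\delta=\varepsilon\kappa_0^4\sigma_0^{-8}/32 .$$
As $\kappa\ge\kappa_0$, Lemma 2 proves (i) once we show that $\sigma\le\sigma_0$. For $j\ge K$,
$$f_j=f_1z^{j-1}A_j/A_1\le\delta^{-1}z^{j-1}\sum_{k>j}R_k^{(0)} .$$
Since $z\le\zeta/2$ and $\zeta\ge2$,
$$\sum_{1\le j<k}j^2z^{j-1}\le\zeta^{k-2}\sum_{j\ge1}j^22^{1-j}\le3\zeta^k .$$
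Hence $\sigma\le K^2+3\|R^{(0)}\|_\zeta/\delta\le\sigma_0$, by (11).

*Cost.* Below, $C$ depends only on $L$ and the priors, and may change from line to line. Note that $N\ge2n\ge2$. We have
$$x_k^+-x_k^-\ge\min\{X_k^0(1-U_{k2}),\,1-U_{k3}\},\qquad E\log U_{k1}^{-1/a_k}\le1/\beta(k).$$
Also, $X_k^0$ is stochastically larger than a $\mathrm{Ga}(\beta(k),1)$ variable. These facts give $E\log(1/\delta)\le C$.

Next, $E(1/\lambda)\le(\alpha_1+\alpha_2+N)/\alpha_1$ and $EG_1\le\beta+n$. By Jensen's inequality,
$$E\log(1/\kappa_0)\le C\log N,\qquad E\ell\le C\log(rN).$$
Given Step 1, $P(k\in\mathcal R_0)\le k\beta(k)\ell$. Therefore
$$E\log K\le\log\max(\mathcal D\cup\mathcal P)+E\ell\sum_kk\log k\,\beta(k)\le C\log(rN).$$
It follows that $\tau=\log(1/\varepsilon)+\tau'$, where $\tau'\ge0$ and $E\tau'\le C\log(rN)$.

The first batch of prior draws has mean size $\beta'E\ell$. Given Step 1 and that batch, the later draws form a Poisson process of rate $\beta$. The time $t^*$ is a stopping time for its filtration, enlarged by the independent proposals. So the number of later draws has mean $\beta Et^*$, and (12) gives the first bound in (ii).

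Since $\tau$ is determined by Step 1 and the first batch, $E|\mathcal R_\tau\setminus\mathcal R_0|\le E\varphi(\tau)$. The function $\varphi$ is $\beta$-Lipschitz, and $|\mathcal D|\le L+d+\beta$. Hence
$$E|\operatorname{supp}b^\circ|\le L+d+\beta+4+\beta'E\ell+\varphi(\log(1/\varepsilon))+\beta E\tau',$$
which is the second bound. The last assertion follows from the bound on $|\mathcal D|$ and the acceptance probability. $\square$

**Proof of Proposition 3.** Part (iii) follows from (A). By (3),
$$\tilde H_M((1+\varepsilon)x)\ge H_M(x)-p,\qquad H_M(x/(1-\varepsilon))\ge\tilde H_M(x)-p,$$
and these give (ii).

For (i), fix $b$. By (1), the waiting time is a sum of independent variables with p.g.f. $A(s)/A(1)$, and the number of terms is at least $k$ with probability $\rho^k$. Let $\nu_M\ge1$ be the first index at which the partial sums exceed $M$. Its law does not depend on $\lambda$, and $Q(M)=E(\rho^{\nu_M}\mid\lambda,b)$. Hence, for $\lambda_1<\lambda_2<1/A(1)$,
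$$Q_{\lambda_1}(M)\le(\lambda_1/\lambda_2)\,Q_{\lambda_2}(M).$$
So the stable values of $\lambda$ for which $Q(M)\in[(1-\varepsilon)x',x']$ lie in an interval of the form $[(1-\varepsilon)y,y]$. Since $\lambda$ is independent of $b$, this event has probability at most $\omega(\varepsilon)$, for all $x'$ and $M$.

On the event of ε-closeness, $\tilde Q(M)\le x<Q(M)$ forces $\rho<1$ and $Q(M)\in[x,x/(1-\varepsilon)]$. Likewise, $Q(M)\le x<\tilde Q(M)$ forces $\rho<1$ and $Q(M)\in[(1-\varepsilon)x,x]$. This proves (i). $\square$

**Proof of Proposition 4.** If $\tilde b(1)=1$ or $\tilde\rho\ge1$, then $\tilde Q\equiv0$ or $\tilde Q\equiv1$, and the claim is clear. Otherwise, by (2), it is enough to show that $\tilde z\ne z$ a.s.

Condition on $(b,\tilde b)$. The entire functions $A$ and $\tilde A$ differ, since $b$ has infinite support, so they agree on a countable set at most. The equality $\tilde z=z$ then confines $\lambda=1/A(z)$ to a countable set, which has probability zero. $\square$

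**Proof of Proposition 5.** The support of $\tilde b$ contains every $k$ with $b(k)>\varepsilon$. All but at most $d+\beta$ indices satisfy $a_k=\beta(k)\le1$. For these, $b(k)\sim\mathrm{Be}(a_k,a-a_k)$ with $a-a_k\ge1$. Hence
$$P(b(k)\le\varepsilon)\le\frac{\Gamma(a)\,\varepsilon^{a_k}}{\Gamma(a-a_k)\Gamma(1+a_k)}\le(ea\varepsilon)^{a_k}.$$
The second inequality uses the convexity of $\log\Gamma$, together with $(\log\Gamma)'(a)\le\log a$ and $(\log\Gamma)'(1)\ge-1$. Summing over $k$,
$$E|\operatorname{supp}\tilde b|\ge\varphi\big((\log(1/\varepsilon)-1-\log a)_+\big)-d-\beta .$$
The Lipschitz property of $\varphi$ completes the proof. $\square$
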